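# A near-cubic finite basis for the facets of the bipartite induced subgraph polytope

Claude

*Autonomous unpublished manuscript*

#### Abstract

The defect of a facet defining inequality $ax\le\alpha$ of the bipartite induced subgraph polytope, written with coprime integer coefficients, is $\tau=a(V)-\alpha$. Remove the nodes with coefficient zero and the edges that are not needed for validity. We show that every nontrivial facet of defect $\tau\ge 2$ is then obtained, by subdividing stars of degree two, from a facet whose graph has $O(\tau^3\log\tau)$ edges. For $0/1$ coefficients the bound is $24\tau^2(\tau+1)$. The main step is a linear algebra bound on the branching of a graph in which every edge is needed to link some terminals. We derive a cubic bound on the minimal obstructions to small odd cycle transversals, and a polynomial time separation algorithm covering all facets of fixed defect. For the stable set polytope, we construct $\alpha$-critical graphs of defect $\delta$ and minimum degree three with $\delta^{3-o(1)}$ nodes. Hence no exponent below three is possible in Lovász's finite basis theorem.

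*Keywords:* Bipartite induced subgraph; Polytope; Facet; Lifting; Finite basis; Critical graph; Separation algorithm

## 1. Introduction

Consider a graph $G=(V,E)$ with weights on its nodes. The bipartite induced subgraph problem asks for a heaviest node set inducing a bipartite graph. Its polytope $P(G)$ is the convex hull of the incidence vectors of these sets. The complement of such a set meets every odd cycle and will be called a *transversal*. We write $\tau(G)$ for the minimum size of a transversal, and $\tau(G,a)$ for the minimum weight of one with respect to a vector $a$.

A facet defining inequality $ax\le\alpha$ of $P(G)$ is *nontrivial* if it is not one of the bounds $0\le x(v)\le 1$. Its coefficients are then nonnegative [7, Remark 3.1], and we scale them to coprime integers. With $y=\mathbf 1-x$, it reads
$$ay\ge\tau,\qquad\text{where } \tau=a(V)-\alpha=\tau(G,a)\ge1 .$$
We call $\tau$ its *defect*. Odd cycle inequalities have defect 1, and the inequality of a clique on $q\ge3$ nodes has defect $q-2$. The path-cycle inequalities of order $p$ of Fouilhoux and Mahjoub [7] have defect $p/2+1$.

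Barahona and Mahjoub [1] and Fouilhoux and Mahjoub [7] gave operations that build new facets from old ones. Two of them, node splitting and star subdivision [7, Theorems 3.3 and 3.4], leave the defect unchanged. This raises the question of how large the starting graphs must be if all facets of a given defect are to be generated.

We say that $(G,a)$ is a *critical facet graph* of defect $\tau\ge1$ if

1. the entries of $a$ are positive coprime integers,
2. $\tau=\tau(G,a)$ and $ay\ge\tau$ defines a facet of $P(G)$, and
3. $\tau(G-e,a)<\tau$ for every edge $e$.

Since $\tau>0$, the inequality defines a facet exactly when the incidence vectors of the minimum weight transversals span $\mathbb R^V$. This property survives the removal of the nodes with coefficient zero, and the removal of an edge if $\tau$ does not change. So every nontrivial facet of every graph comes from a critical facet graph by adding edges and nodes with coefficient zero.

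To *stretch* a node $v$ of degree two is to subdivide both of its edges and give the two new nodes the coefficient $a_v$. This is the simplest case of star subdivision. Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $C$ such that every critical facet graph of defect $\tau\ge2$ is obtained by stretchings from a critical facet graph of defect $\tau$ with at most $C\tau^3\log\tau$ edges. If all coefficients equal 1, the bound can be replaced by $24\tau^2(\tau+1)$.*

The critical facet graphs of defect 1 are the odd cycles.

The model for this statement comes from the stable set problem. A graph is *$\alpha$-critical* if deleting any edge increases its stability number $\alpha$, and its defect is $\delta=|V|-2\alpha$. Lovász [12] proved that the connected $\alpha$-critical graphs of defect $\delta\ge1$ are odd subdivisions of finitely many graphs. Lipták and Lovász [10] gave a version for facets of the stable set polytope, and Doignon, Fiorini and Joret [6] gave another proof of Lovász's theorem. These proofs yield bounds that are at least exponential in $\delta$. Lovász's theorem implies the mere finiteness in Theorem 1.1 for unit coefficients, as explained in Section 4. We show there that no improvement of his bound could lead to an exponent below three.

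**Theorem 1.2.** *For every sufficiently large $\delta\equiv3\pmod 5$ there is a connected $\alpha$-critical graph of defect $\delta$ and minimum degree three with at least $\delta^3e^{-O(\sqrt{\log\delta})}$ nodes.*

We know of no earlier family that grows faster than $\delta^2$. For edge deletion, related finiteness questions on critically frustrated signed graphs were posed in [4] and studied in [15].

Our upper bound uses products of linear representations, an idea of Lovász [11]. Kratsch and Wahlström [9] used such products to find $O(k^3)$ nodes that contain a minimum cut between any two subsets of $k$ terminals. Their argument counts nodes that belong to *all* minimum cuts of some pair. Here we must count edges that merely belong to *some* minimum cut, and a long path shows that only the branching can then be bounded. Chekuri and Chuzhoy [5] showed that two prescribed pairs of linked $k$-sets remain linked in a subgraph with $O(k^4)$ nodes of degree at least three. Our method gives $O(k^3)$ for all pairs of subsets at once.

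Section 2 treats unit coefficients. Section 3 extends the bound to arbitrary facets and gives applications. Section 4 proves Theorem 1.2.

Graphs are finite and simple. We write $d(v)$ for the degree of $v$, and $A+v$, $A-v$ for $A\cup\{v\}$, $A\setminus\{v\}$. A *colouring* is a proper colouring with the colours $+1$ and $-1$. A *branch node* has degree at least three. In a connected graph of minimum degree at least two that is not a cycle, deleting the branch nodes leaves disjoint paths, which we call *strands*. If such a graph has $|E|-|V|=\mu$, then $\sum_v(d(v)-2)=2\mu$. Hence it has
$$\text{at most } 2\mu \text{ branch nodes, of total degree at most } 6\mu,\text{ and at most } 3\mu \text{ strands.}\tag{1}$$

## 2. Critical graphs

A graph $H$ is *critical* if it has no isolated node and $\tau(H-e)<\tau(H)$ for every edge $e$. Every edge then lies on an odd cycle, so all degrees are at least two.

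For each edge $uv$ of a critical graph there is a set $Y$, avoiding $u$ and $v$, such that $Y+u$ and $Y+v$ are minimum transversals. If the graph is connected, its minimum transversals therefore span the whole space. So the connected critical graphs are exactly the critical facet graphs with unit coefficients. In this section we prove the following.

**Theorem 2.1.** *If $H$ is critical and $\tau(H)=\tau$, then $|E(H)|-|V(H)|\le2\tau^2(\tau+1)$.*

### 2.1. Linked separations

Let $F$ be a graph with a set $T$ of $k$ *terminals*, and put $I=V(F)\setminus T$. A *separation* is a partition $(A,Z,B)$ of $V(F)$, with empty parts allowed, such that no edge joins $A$ to $B$. It is *linked* if each of $F[A\cup Z]$ and $F[B\cup Z]$ contains $|Z|$ node-disjoint paths from $Z$ to $T$. Paths of length zero are allowed.

An edge $vu$ is *tight* if there is a partition $(A,Z,B)$ of $V(F)$ such that

- $v\in A$, $u\in B$, and $vu$ is the only edge between $A$ and $B$;
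- both $(A-v,Z+v,B)$ and $(A,Z+u,B-u)$ are linked.

This definition is symmetric in $u$ and $v$.

Let $M$ be the matrix with rows $I$ and columns $V(F)$ in which $M_{xy}$ is an indeterminate if $x=y$ or $xy\in E(F)$, and is zero otherwise. All these indeterminates are distinct. Let $M'$ be a second such matrix with new indeterminates. Let $K_0$ be the field of rational functions over $\mathbb Q$ in the entries of $M$, and let $K$ be its extension by the entries of $M'$.

We regard vectors in $K^{V(F)}$ as functions on the nodes and multiply them pointwise. The submatrices $M[I,I]$ and $M'[I,I]$ are nonsingular, so $\ker M$ and $\ker M'$ have dimension $k$. For $v\in I$, let $e_v\in K^I$ be the unit vector.

The first lemma uses the classical passage from disjoint paths to matchings [8].

**Lemma 2.2.** *Let $(A,Z,B)$ be a linked separation and $v\in Z\setminus T$. There is a function $f:V(F)\to K_0$ that vanishes outside $B$, satisfies $Mf=e_v$, and has $M_{vu}f(u)=1$ for at most one neighbour $u$ of $v$.*

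**Proof.** Take $|Z|$ disjoint paths from $Z$ to $T$ in $F[B\cup Z]$, and stop each at its first terminal. Put $R=(B\cup Z)\setminus T$. For $x\in R$, let $\sigma(x)$ be the successor of $x$ if $x$ lies on one of the paths, and let $\sigma(x)=x$ otherwise. Every node of $Z$ starts a path, so $\sigma$ is an injection from $R$ into $B$. Hence $\Delta=\det M[R,\sigma(R)]$ is not zero.

Let $f$ vanish outside $\sigma(R)$ and solve the equations of $Mf=e_v$ indexed by $R$. The remaining equations are indexed by nodes of $A$. They hold because these nodes have no neighbour in $B$.

By Cramer's rule, $M_{vu}f(u)=\Delta_u/\Delta$, where $\Delta_u$ is the sum of the terms of $\Delta$ containing $M_{vu}$. Each term contains exactly one entry of row $v$. So $\Delta_u=\Delta$ for at most one $u$. $\square$

The lemma also holds with $A$ in place of $B$, and for $M'$ over its own field. The next lemma shows that, to isolate a node, it is enough to have a function that vanishes on one side of it.

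**Lemma 2.3.** *Let $U\subseteq I$ and let $Q$ be a subspace of $K^{V(F)}$. Suppose that for each $u\in U$ there are a linked separation $(A_u,Z_u,B_u)$ with $u\in Z_u$, and a function $\theta_u\in Q$ with values in $K_0$, such that $\theta_u(u)\neq0$ and $\theta_u$ vanishes on $A_u$. Then $|U|\le k\dim Q$.*

**Proof.** By Lemma 2.2 there is a function $f_u$ that vanishes outside $A_u$ and satisfies $M'f_u=e_u$. Let $g_u$ be the solution of $M'g_u=e_u$ that vanishes on $T$. Then $g_u-f_u\in\ker M'$ and $\theta_uf_u=0$. Hence
$$\theta_ug_u=\theta_u(g_u-f_u)$$
lies in the span of the products of a function in $Q$ with a function in $\ker M'$. That span has dimension at most $k\dim Q$.

It remains to show that the functions $\theta_ug_u$ are linearly independent. Consider the matrix
$$\big(\theta_u(x)\,g_u(x)\big)_{x,u\in U}.$$
Here $g_u(x)$ is the $(x,u)$ entry of $M'[I,I]^{-1}$, and $\theta_u(x)$ does not involve $M'$. So the determinant of this matrix is a polynomial over $K_0$ in the entries of $M'$, divided by a power of $\det M'[I,I]$. Substituting the identity matrix for $M'[I,I]$ gives $\prod_{u\in U}\theta_u(u)\neq0$. Hence the determinant is not zero. $\square$

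**Theorem 2.4.** *Let $W\subseteq I$ be a set of nodes whose neighbour sets are pairwise disjoint and contain no terminal. If every edge incident with $W$ is tight, then $d(v)\le k+1$ for all $v\in W$, and*
$$\sum_{v\in W}(d(v)-2)\le\frac{k^2(k+1)}2 .$$

**Proof.** Let $Q$ be the span of the products of two functions in $\ker M$. Then $\dim Q\le k(k+1)/2$.

Let $v\in W$ have neighbours $u_1,\dots,u_d$ with $d\ge1$, and let $(A_i,Z_i,B_i)$ be a partition showing that $vu_i$ is tight. Lemma 2.2, applied to $(A_i-v,Z_i+v,B_i)$, gives a function $b_i$ that vanishes outside $B_i$ and satisfies $Mb_i=e_v$. Among $v$ and its neighbours, only $u_i$ lies in $B_i$. Therefore
$$M_{vu_i}b_i(u_i)=1,\qquad b_i(u_j)=0\quad(j\neq i).$$
So the functions $b_i-b_1$, $i\ge2$, are independent elements of $\ker M$. This gives $d\le k+1$.

Now apply Lemma 2.2 to the other side of the first separation. We obtain a function $f$ that vanishes outside $A_1-v$ and satisfies $Mf=e_v$. Note that $b_1f=0$. For $i\ge2$ put
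$$\theta_{u_i}=(b_i-b_1)(b_i-f)\in Q .$$
On $A_i$ we have $b_i=0$, and hence $\theta_{u_i}=b_1f=0$. Moreover,
$$\theta_{u_i}(u_i)=b_i(u_i)\big(b_i(u_i)-f(u_i)\big).$$
This is zero only if $M_{vu_i}f(u_i)=1$, which happens for at most one $i$.

Thus at least $d-2$ neighbours $u_i$ of $v$ satisfy the hypothesis of Lemma 2.3, with the separation $(A_i,Z_i+u_i,B_i-u_i)$. Different nodes of $W$ have different neighbours, so Lemma 2.3 gives the bound. $\square$

### 2.2. Proof of Theorem 2.1

Let $\tilde H$ arise from $H$ by replacing every edge with a path of length three. Cycles keep their parity, and in a transversal a new node can be exchanged for an end of its path. Hence $\tilde H$ is critical and $\tau(\tilde H)=\tau$.

Let $X$ be a minimum transversal of $H$, and let $c$ be a colouring of $\tilde H-X$. As in Reed, Smith and Vetta [13], form a graph $F$ from $\tilde H$ by splitting each $x\in X$ into two nodes $x^+$ and $x^-$. The node $x^+$ receives the neighbours of colour $-1$, and $x^-$ receives those of colour $+1$. Setting $c(x^\pm)=\pm1$ makes $c$ a colouring of $F$. Let $T$ consist of these $2\tau$ nodes, and let $\rho:V(F)\to V(\tilde H)$ be the natural map.

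Given $Y\subseteq V(\tilde H)$ and a map $c':V(\tilde H)\setminus Y\to\{\pm1\}$, define
$$Z=\rho^{-1}(Y),\qquad A=\{z\notin Z: c(z)=c'(\rho(z))\},\qquad B=V(F)\setminus(A\cup Z).\tag{2}$$

**Claim.** *If $Y$ is a minimum transversal of $\tilde H$ and $c'$ is a colouring of $\tilde H-Y$, then (2) is a linked separation.*

**Proof.** Both $c$ and $c'$ change along every edge that avoids $Z$, so no edge joins $A$ to $B$. Replacing $c'$ by $-c'$ exchanges $A$ and $B$. It therefore suffices to find the paths in $F[B\cup Z]$.

Suppose they do not exist. By Menger's theorem, some set $S\subseteq B\cup Z$ with $|S|<|Z|$ meets all paths from $Z$ to $T$ in that graph. It contains both copies of each node of $X\cap Y$. Hence
$$|\rho(S)|\le|S|-|X\cap Y|<|Z|-|X\cap Y|=\tau .$$
Let $R$ be the set of nodes reachable from $Z\setminus S$ in $F[B\cup Z]-S$. It contains no terminal. Colour $\tilde H-\rho(S)$ by $c$ on $R$ and by $c'$ elsewhere. This is defined everywhere because $Z\subseteq R\cup S$.

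Edges with both ends in $R$, or with neither, are properly coloured. An edge of $F-S$ with exactly one end in $R$ has its other end in $A$, where the two colourings agree. So $\rho(S)$ is a transversal, a contradiction. $\square$

Let $v\in V(H)\setminus X$ and let $vu$ be an edge of $\tilde H$. Choose a transversal $Y$ of $\tilde H-vu$ of size $\tau-1$, and a colouring $c'$ of $\tilde H-vu-Y$. Since $Y$ is not a transversal of $\tilde H$, the nodes $u$ and $v$ lie outside $Y$ and have the same colour. We may assume that $c'(v)=c(v)$.

In the partition (2) we then have $v\in A$ and $u\in B$, and $vu$ is the only edge between $A$ and $B$. The claim, applied to $Y+v$ and to $Y+u$, shows that $vu$ is tight.

Theorem 2.4 now applies with $W=V(H)\setminus X$ and $k=2\tau$. Every node of $H$ is avoided by some minimum transversal, so all degrees in $H$ are at most $2\tau+1$. Summing separately over $W$ and $X$, we obtain
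$$2\big(|E(H)|-|V(H)|\big)\le 2\tau^2(2\tau+1)+\tau(2\tau-1)\le4\tau^2(\tau+1).\qquad\square$$

## 3. Construction of facets from a finite basis

In Sections 3.1 and 3.2, $(G,a)$ is a critical facet graph of defect $\tau\ge2$, and
$$m=2\tau^2(\tau+1).$$
A transversal of weight $\tau$ is called *optimal*. The optimal transversals span $\mathbb R^V$, so every node belongs to one of them.

**Remark 3.1.** *If $b\in\mathbb Z^V$ and $b(X)=\beta$ for every optimal $X$, then $b=(\beta/\tau)a$ and $\tau$ divides $\beta$.*

Indeed, $\tau b-\beta a$ is orthogonal to a spanning set, and the entries of $a$ are coprime.

### 3.1. Unfolding a facet

Let $\hat G$ arise from $G$ by replacing each node $v$ with $a_v$ pairwise nonadjacent copies. Copies of adjacent nodes are adjacent. Let $\pi$ send each copy to its original, and write $\hat X=\pi^{-1}(X)$.

If $X$ is a transversal of $G$, then $\hat X$ is a transversal of $\hat G$. Conversely, if $Y$ is a transversal of $\hat G$, the nodes all of whose copies lie in $Y$ form a transversal of $G$. Hence $\tau(\hat G)=\tau$.

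An *unfolding* is a spanning subgraph $H$ of $\hat G$ that is edge-minimal subject to $\tau(H)=\tau$. For every optimal $X$, the set $\hat X$ is a minimum transversal of every unfolding.

**Lemma 3.2.** *Every unfolding $H$ is a connected critical graph, and $\pi$ maps $E(H)$ onto $E(G)$.*

**Proof.** Every node of $H$ lies in a minimum transversal, so none is isolated. Thus $H$ is critical. Let $H_1$ be a component. Then $|\hat X\cap V(H_1)|=\tau(H_1)\ge1$ for every optimal $X$. By Remark 3.1, $\tau$ divides $\tau(H_1)$, so $H_1=H$. Finally, if an edge $e$ of $G$ were not an image, we would have $\tau(H)\le\tau(G-e,a)<\tau$. $\square$

As $\tau\ge2$, no unfolding is a cycle. By Theorem 2.1, the bounds (1) hold for every unfolding with $m$ in place of $\mu$. It remains to control how often the images of strands meet in $G$.

**Lemma 3.3.** *The map $\pi$ is injective on each strand of each unfolding. Moreover, let $P$ and $P'$ be images of subpaths of strands, possibly of different unfoldings. If $P$ and $P'$ have the same ends, then $P=P'$.*

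**Proof.** All nodes of a strand lie on the same cycles. So a minimum transversal contains at most one of them. Since every node of $G$ lies in an optimal transversal, $\pi$ is injective on the strand.

Let $P$ have ends $u\ne v$, length $\ell$ and set of interior nodes $P^\circ$. Let $X$ be optimal, and let $c$ be a colouring of $G-X$. We claim that
$$|X\cap\{u,v\}|+2|X\cap P^\circ|=
\begin{cases}
1&\text{if } X \text{ meets }\{u,v\},\\
0&\text{if } u,v\notin X\text{ and } c(u)c(v)=(-1)^\ell,\\
2&\text{otherwise.}
\end{cases}\tag{3}$$
The set $X$ contains at most one node of $P$, which gives the first case. In the third case it must contain one. In the second case, suppose that it contains one. The interior of the corresponding subpath of the strand can then be recoloured alternately, so $\hat X$ minus a node is a transversal of the unfolding. This is impossible, and (3) follows.

Suppose that $P$ and $P'$ have lengths of different parity. Adding their identities (3) and dividing by two gives an integer vector $b$ with $b(X)=1$ for all optimal $X$. This contradicts Remark 3.1.

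So the parities agree. Subtracting the identities and using Remark 3.1 with $\beta=0$, we find that $P$ and $P'$ have the same interior nodes. If there are none, then $P=P'$. Otherwise split both paths at a common interior node and use induction on the length. $\square$

### 3.2. Proof of Theorem 1.1

By Lemma 3.2, $G$ is connected. Every node lies in an optimal transversal, and hence on an odd cycle. Two adjacent nodes of degree two can replace each other in any transversal, so they have equal coefficients. In particular $G$ is not a cycle, since that would give $a=\mathbf 1$ and $\tau=1$.

Suppose that $G$ has a path $v_1v_2v_3v_4$ of nodes of degree two. Contract $v_1v_2v_3$ to a single node with the same coefficient. The resulting graph $G'$ is simple, and its odd cycles correspond to those of $G$. This correspondence persists when an edge of $G'$ is deleted from both graphs. So the defect and the criticality of the edges are preserved.

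The surjective linear map that adds the coordinates of $v_1,v_2,v_3$ sends optimal transversals of $G$ to optimal transversals of $G'$. Hence the latter span the whole space. So $G'$ is a critical facet graph, and $G$ arises from it by a stretching.

We may therefore assume that $G$ has no such path. With $\mu=|E|-|V|$, (1) gives
$$|V|\le11\mu,\qquad|E|\le12\mu.\tag{4}$$
If $a=\mathbf 1$, then $\mu\le m$ by Theorem 2.1, and we are done.

For general $a$, fix an unfolding $H$. We shall find many places at which two of its strands can be reconnected. Lemma 3.3 will then limit the number of possible outcomes.

For each $v\in V$ fix an optimal transversal $X_v$ containing $v$ and a colouring $c_v$ of $G-X_v$. In every unfolding the following holds:

$(*)$ If a copy $w$ of $v$ has degree two, then the images of its two neighbours lie outside $X_v$ and have different colours under $c_v$.

Otherwise $\hat X_v-w$ would be a transversal.

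A *site* is a pair of subpaths $pwq$ and $p'w'q'$ of strands of $H$ such that, for some $v$,
$$w\ne w',\qquad\pi(w)=\pi(w')=v,\qquad \pi(q)\neq\pi(q'),\qquad c_v(\pi(p))=c_v(\pi(p')).$$
We call $w$ and $w'$ its *centres*. By Lemma 3.3, the two subpaths lie on different strands.

**Claim 1.** *There are an orientation of each strand of $H$ as a directed path and a set $\mathcal S$ of at least $(\mu-9m)/72$ node-disjoint sites, each directed from $p$ to $q$ and from $p'$ to $q'$.*

**Proof.** Call a node of $H$ *inner* if it and both its neighbours have degree two. By (1), the other nodes have total degree at most $6m+12m=18m$. Let $N^\circ(v)$ be the set of images of the neighbours of the inner copies of $v$. Every edge of $G$ is an image, so
$$\sum_{v\in V}\big(|N^\circ(v)|-2\big)\ge2\mu-18m .$$

By $(*)$, the set $N^\circ(v)$ is coloured by $c_v$. For each node $z$ in a largest colour class, choose an inner copy of $v$ adjacent to a copy of $z$. These copies of $v$ are distinct, again by $(*)$. Pairing them gives at least $(|N^\circ(v)|-2)/4$ sites, in which $q$ and $q'$ map to that colour class.

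Altogether we obtain at least $(\mu-9m)/2$ sites, and no two share a centre. Each of them meets at most eight others, so at least a ninth of them can be chosen pairwise disjoint. Orient the strands independently at random. Each site is directed as required with probability $1/4$, which proves the claim. $\square$

For $\Sigma\subseteq\mathcal S$, form $H_\Sigma$ from $H$ as follows. At every site of $\Sigma$, delete the edge $wq$ and add the edges $wp'$, $wq'$ and $w'q$. Since $\pi(w)=\pi(w')$, this is a subgraph of $\hat G$.

**Claim 2.** $\tau(H_\Sigma)=\tau$.

**Proof.** It suffices to show that modifying one further site does not decrease the transversal number. Let $r,t,r',t'$ be the neighbours of $p,q,p',q'$ outside that site. Take a transversal $Y$ of the modified graph and a colouring of the remaining nodes. Call the pair $(r,t)$, or the pair $(r',t')$, *bad* if both its nodes lie outside $Y$ and have different colours.

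The colouring outside the site extends to the unmodified site once one node is deleted for each bad pair. So we must show that $Y$ contains at least as many nodes of the site as there are bad pairs.

For one bad pair, use the even path $rpwp'w'qt$ or $r'p'w'q't'$. Suppose that both pairs are bad. If $r$ and $r'$ have the same colour, use $rpwq't'$ and $r'p'w'qt$. Otherwise use $rpwp'r'$ and $tqw'q't'$. In both cases the two paths are even, have ends of different colours, and have disjoint interiors. So $Y$ contains two nodes of the site. $\square$

For each $\Sigma$ choose an unfolding $H'_\Sigma\subseteq H_\Sigma$. Let $\Sigma_0$ be the set of sites of $\Sigma$ that contain a branch node of $H'_\Sigma$. By (1), $|\Sigma_0|\le2m$.

**Claim 3.** *At every site of $\Sigma\setminus\Sigma_0$, the graph $H'_\Sigma$ contains the paths $pwq'$ and $p'w'q$ and the four edges leaving the site.*

**Proof.** All six nodes have degree two in $H'_\Sigma$. So $p$ and $q$ keep both their edges. Each of $w,w'$ then has exactly one neighbour in $\{p',q'\}$, and each of $p',q'$ needs at least one neighbour in $\{w,w'\}$. These edges thus form a matching, and $p'$ and $q'$ keep their outside edges. By $(*)$, the neighbours of $w$ cannot be $p$ and $p'$. Hence they are $p$ and $q'$. $\square$

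We now encode $\Sigma$. Start with the directed strands of $H$ and delete the nodes of the sites in $\Sigma_0$. At each site of $\Sigma\setminus\Sigma_0$, replace the arcs $wq$ and $w'q'$ by $wq'$ and $w'q$. Call the resulting digraph $D$.

Strand nodes outside the sites of $\Sigma$ have degree two in $H_\Sigma$, so they keep both edges in $H'_\Sigma$. Together with Claim 3, this shows that every node of $D$ has degree two in $H'_\Sigma$ and that every arc of $D$ is an edge of $H'_\Sigma$. As $H'_\Sigma$ is connected and is not a cycle, $D$ consists of directed subpaths of its strands. The first nodes of these paths depend only on $\Sigma_0$, and there are at most $3m+2|\Sigma_0|\le7m$ of them.

Record $\Sigma_0$ and, for each first node, the image of the last node of its path. By Lemma 3.3, this record determines the image of every path of $D$. The paths themselves can then be followed from their first nodes. The only choice occurs at a centre, where the next node is $q$ or $q'$, and these have different images. So the record determines $D$, and hence $\Sigma$.

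Let $s=|\mathcal S|$. The construction in Claim 1 and (4) give $s\le|E|\le12\mu$. Counting records, we get
$$2^s\le(s+1)^{2m}\,|V|^{7m}\le(13\mu)^{9m}.$$
By Claim 1,
$$\mu\le9m+648\,m\log_2(13\mu).$$
Thus $\mu=O(m\log m)=O(\tau^3\log\tau)$, and (4) completes the proof. $\square$

### 3.3. Applications

The first application concerns the obstructions to small transversals.

**Corollary 3.4.** *Every graph $G$ with $\tau(G)\ge t\ge1$ has a subgraph that is obtained by stretchings from a graph $H$ with $\tau(H)=t$ and at most $24t^2(t+1)$ edges.*

**Proof.** Deleting an edge lowers $\tau$ by at most one, so $G$ has a critical subgraph with transversal number $t$. A component with transversal number 1 is a stretched triangle. To the other components apply Theorem 1.1, and add the bounds. $\square$

Undoing a stretching contracts all the edges of a cut, which is an odd minor operation. So the minimal excluded odd minors for the property $\tau(G)<t$ have $O(t^3)$ edges.

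The second application is to separation. It covers the path-cycle inequalities of any fixed order, for which a heuristic was used in [7].

**Corollary 3.5.** *For every fixed $t$ there is a polynomial time algorithm with the following property. Suppose a rational point $\bar x\in[0,1]^V$ violates an inequality of defect at most $t$ that defines a facet for $G$ or for a subgraph of $G$. Then the algorithm returns an inequality that is valid for $P(G)$ and violated by $\bar x$.*

**Proof.** Put $m=2t^2(t+1)$ and $\bar y=\mathbf 1-\bar x$. A *pattern* is a multigraph, loops allowed, with at most $2m$ nodes and $3m$ edges, each edge being marked odd or even. Its *value* is the least number of nodes meeting all its cycles that have an odd number of odd edges.

A *realization* maps the nodes of the pattern to $V$, and maps each edge to a walk of positive length and the prescribed parity between the images of its ends. Let $b_v$ count the occurrences of $v$ as the image of a node or as an interior node of a walk.

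The inequality stating that $by$ is at least the value is valid. To see this, let $X$ be a transversal of $G$. Select the pattern nodes mapped into $X$, and one end of each edge whose walk has an interior node in $X$. These are at most $b(X)$ nodes. They meet all odd cycles of the pattern, because $G-X$ has no odd closed walk.

Every facet of defect $\tau$ with $2\le\tau\le t$ arises in this way. Pass to its critical facet graph, take an unfolding, and suppress the nodes of degree two. Odd cycle inequalities arise from a single odd loop.

Now enumerate all patterns and all maps of their nodes into $V$. For each edge, choose a walk of the required parity whose interior has least $\bar y$-weight. This is a shortest path computation in the bipartite double cover of $G$. One of the resulting inequalities is violated. $\square$

The last application is the extension of the result of [5] mentioned in the introduction.

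**Corollary 3.6.** *Every graph with a set $T$ of $k$ terminals has a subgraph containing $T$, with at most $k^2(k+1)/2$ nonterminal branch nodes, that preserves the maximum number of node-disjoint paths between every two subsets of $T$.*

**Proof.** Take a minimal subgraph that contains $T$ and preserves these numbers. Its nonterminals have degree at least two. Replace every edge by a path of length three, and call the result $F$.

Let $vu$ be an edge of $F$. By minimality there are sets $T_1,T_2\subseteq T$ that are joined by $\lambda$ disjoint paths in $F$ and separated in $F-vu$ by a set $Z$ of $\lambda-1$ nodes. Let $A$ be the set of nodes reachable from $T_1\setminus Z$ in $F-vu-Z$, and let $B=V(F)\setminus(A\cup Z)$.

One of the $\lambda$ paths avoids $Z$ and passes from $A$ to $B$ along $vu$. Each of the others meets $Z$ exactly once, lying in $A$ before that node and in $B$ after it. These paths show that $vu$ is tight. Apply Theorem 2.4 to the original nonterminals. $\square$

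## 4. The stable set polytope

Let $H$ be a critical graph with $\tau(H)=\tau$. Take two copies of $H$ and join each node to its twin. Stable sets of this graph correspond to coloured bipartite induced subgraphs of $H$. So its defect is $2\tau$, and deleting any edge inside a copy increases its stability number. After removing some of the edges between twins, we obtain an $\alpha$-critical graph of defect $2\tau$ that contains $H$.

Any bound in Lovász's theorem therefore gives a bound for critical graphs. We now show that no such bound has an exponent below three. The construction uses the induced matchings of Ruzsa and Szemerédi [14], whose connection with systems of unique paths is known from work on distance preservers [3].

**Proof of Theorem 1.2.** Write $\delta=5n-2$. By a theorem of Behrend [2], there is a set $\Lambda\subseteq\{1,\dots,n\}$ of size $ne^{-O(\sqrt{\log n})}$ in which $b+b_1=2b_2$ only if $b=b_1=b_2$. Choose disjoint sets $\Lambda_1,\Lambda_2\subseteq\Lambda$, each of size $h=\lfloor|\Lambda|/2\rfloor$.

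Define a digraph $D$ with sources $s_1,\dots,s_{2n}$, sinks $z_1,\dots,z_{3n}$ and set of internal nodes
$$W=\{1,\dots,n\}\times\Lambda_1\times\Lambda_2 .$$
It is the union of the following directed paths, called *lines*. For each $x\in\{1,\dots,n\}$:

- for $b\in\Lambda_1$, a line runs from $s_{x+b}$ through the nodes $(x,b,b')$, in increasing order of $b'$, to $z_{x+2b}$;
- for $b'\in\Lambda_2$, a line runs from $s_{x+b'}$ through the nodes $(x,b,b')$, in increasing order of $b$, to $z_{x+2b'}$.

The digraph is acyclic. Every internal node has two entering and two leaving arcs, and $s_1$ is incident with no arc.

**Claim.** *Each line is the only directed path between its ends.*

**Proof.** Consider a path from $s_{x+b}$ to $z_{x+2b}$, where $b\in\Lambda_1\cup\Lambda_2$. All its internal nodes have the same first coordinate $x'$. Its first and last arcs give $b_1,b_2\in\Lambda$ with
$$x+b=x'+b_1,\qquad x+2b=x'+2b_2 .$$
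Hence $b+b_1=2b_2$, so $b=b_1=b_2$ and $x=x'$. The path thus shares its first and last arcs with the line. The second and third coordinates never decrease along a path, so it cannot leave the line and return. $\square$

Now define a graph $\Gamma$. Its nodes are the sources, the sinks, and two nodes $w^-,w^+$ for each $w\in W$. For a source $s$ and a sink $z$ write $s^+=s$ and $z^-=z$. The edges of $\Gamma$ are

- all pairs of sources and all pairs of sinks;
- $w^-w^+$ for each $w\in W$;
- $u^+v^-$ for each arc $uv$ of $D$;
- $sz$ for each source $s$ and sink $z$ such that $D$ has no path from $s$ to $z$.

The graph $\Gamma$ is connected and has minimum degree three. For $R\subseteq W$ put
$$S(R)=\{w^+:w\in R\}\cup\{w^-:w\in W\setminus R\}.$$

The set $S(W)+s_1$ is stable and has size $|W|+1$. The nodes of $\Gamma$ are partitioned into $|W|+2$ cliques, so a larger stable set would have the form $S(R)+s+z$. Since $sz$ would not be an edge, $D$ would have a path from $s$ to $z$. Stability forces the internal nodes of this path into $R$ one after another, and the last of them gives a neighbour of $z$. Hence $\alpha(\Gamma)=|W|+1$.

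To see that $\Gamma$ is $\alpha$-critical, we give for each edge a set of $|W|+2$ nodes that spans no other edge.

| Edge | Set |
|---|---|
| $ss'$, two sources | $S(W)+s+s'$ |
| $zz'$, two sinks | $S(\emptyset)+z+z'$ |
| $sz$ | $S(R)+s+z$, where $R$ is the set of internal nodes reachable from $s$ |
| $u^+v^-$, with $uv$ on a line from $s$ to $z$ | $S(R)+s+z$, where $R$ is the set of internal nodes reachable from $s$ in $D-uv$ |
| $w^-w^+$ | $S(R)+w^-+s_1$, where $R$ is the set of internal nodes reachable from $w$, including $w$ |

The fourth row uses the claim, which shows that $z$ is not reachable from $s$ in $D-uv$. The fifth uses that $D$ is acyclic and that $s_1$ has no arcs.

Finally, $\Gamma$ has $2|W|+5n$ nodes, so its defect is $5n-2=\delta$. Moreover $|W|=nh^2\ge\delta^3e^{-O(\sqrt{\log\delta})}$. $\square$

These graphs have no node of degree two. They are therefore not proper subdivisions, and they belong to every basis in Lovász's theorem.

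## 5. Concluding remarks

For each defect $\tau\ge2$, one lifting operation generates all critical facet graphs of the bipartite induced subgraph polytope from graphs with $O(\tau^3\log\tau)$ edges. For unit coefficients $O(\tau^3)$ edges suffice. The corresponding basis for the stable set polytope must contain graphs with $\delta^{3-o(1)}$ nodes.

We have not determined the exact exponent for either polytope. Theorem 1.2 concerns stable sets only, and its proof depends on the directions of the arcs. For the bipartite induced subgraph polytope, the best lower bound we know is quadratic and is given by the clique on $\tau+2$ nodes. It remains open whether Theorem 2.1 holds with a quadratic bound, and whether the logarithm in Theorem 1.1 can be removed.
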